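\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,booktabs,mathptmx,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}
\title{Expansion-Consistent Sequential Voting Rules\\ Have Two Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-stage majoritarian rule (TSMR) is expansion consistent: whoever wins on two sets of candidates also wins on their union. We determine all sequential rules with this property. Here a sequential rule receives $n$ strict rankings and an agenda on any finite set of candidates, and returns one winner without regard to the candidates' names. We do not assume anonymity, efficiency, monotonicity, or majority rule on pairs. We prove that such a rule is expansion consistent if and only if it forms a shortlist by one kind of pairwise comparison and selects from the shortlist by another. As a consequence, the only anonymous, Pareto efficient, expansion-consistent sequential rules are the two that elect the first, respectively the last, Pareto optimal candidate of the agenda. Moreover, on elections with at most $m$ candidates, the optimal metric distortion of an expansion-consistent sequential rule is $\Theta(\min\{n,\sqrt m\})$.
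\end{abstract}

\section{Introduction}
A basic question in social choice is how much consistency across candidate sets a voting rule can have. Sen~\cite{Sen71} split rationalizability into contraction consistency and \emph{expansion consistency}. The latter requires that a candidate who wins on $A$ and on $B$ also win on $A\cup B$. Impossibility theorems in the tradition of Arrow~\cite{Arrow} are usually attributed to contraction, and expansion is considered much less harmful~\cite{BD,Sen77}. The classical evidence for this view comes from rules that may return many winners, such as the uncovered set~\cite{Moulin}.

A legislature needs a single winner, and its usual procedures, the amendment rule and the successive rule, are not expansion consistent. Horan and Sprumont~\cite{HS} found a single-winner rule that is. Their \emph{two-stage majoritarian rule} (TSMR) discards every candidate who loses a majority comparison to an earlier candidate of the agenda, and elects the last survivor. Yang~\cite{Yang} mapped the complexity of strategic problems for TSMR, compared it with the two older procedures, and pointed out that it appears more burdensome to run.

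This comparison raises a prior question: what else could a designer who wants expansion consistency use? One might expect rules with three or more stages, rules in which a newcomer rescues an eliminated candidate, or rules that use information beyond pairwise comparisons. We show that none of these ideas yields anything new. All results concern a fixed number $n$ of voters with strict rankings and single-winner rules defined on candidate sets of every finite size. Except in item~(4), a rule may use the agenda but not the names of the candidates. We prove the following.

\begin{enumerate}
\item[(1)] A rule is expansion consistent if and only if it is a \emph{two-stage rule} (Theorem~\ref{thm-main}). In both stages, the comparison of two candidates depends only on how the votes and the agenda order these two. Two explicit conditions describe which comparisons may be used.
\item[(2)] If the rule is also Pareto efficient, some fixed voter has to agree to every first-stage elimination. If it is anonymous as well, it always elects the first, or always the last, Pareto optimal candidate of the agenda (Theorem~\ref{thm-pareto}).
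\item[(3)] For $n\geq3$, every expansion-consistent rule has metric distortion at least $\min\{n-1,\sqrt m/2\}$ on elections with at most $m$ candidates, and this is tight up to a constant factor. For $m\geq n^2$, the optimum lies between $n-1$ and $n$ (Theorems~\ref{thm-lower} and~\ref{thm-upper}).
\item[(4)] An expansion-consistent rule that does use names, drawn from an infinite pool, agrees with a two-stage rule on all elections of any prescribed size within some infinite subpool (Corollary~\ref{cor-names}). The lower bound in~(3) therefore holds for such rules too.
\end{enumerate}

\begin{table}[ht]
\caption{Expansion-consistent sequential rules under further requirements.}
\centering\small
\begin{tabular}{lll}\toprule
requirement & outcome & source\\ \midrule
none & exactly the two-stage rules & Thm.~\ref{thm-main}\\
Pareto efficient & one voter can block any elimination & Thm.~\ref{thm-pareto}\\
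Pareto efficient, anonymous & first or last Pareto optimal candidate & Thm.~\ref{thm-pareto}\\
least metric distortion & $\Theta(\min\{n,\sqrt m\})$ & Thms.~\ref{thm-lower}, \ref{thm-upper}\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
Two-stage choice was introduced by Manzini and Mariotti~\cite{MM} under the name \emph{rational shortlist method}. They showed that a choice function has this form if and only if it satisfies expansion consistency and an independent second axiom, weak WARP. The work closest to ours is that of Horan and Sprumont~\cite{HS}. They characterize TSMR by these two axioms together with adaptations of Arrow's independence condition and of the absence of preference reversal bias. Theorem~\ref{thm-main} shows that in our model weak WARP follows from expansion consistency, whatever the rule does on pairs. It does not formally contain their theorem, because we assume invariance under renaming and let the number of candidates be unbounded.

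Tyson~\cite{Tyson} and Brandt and Dong~\cite{BD} represent expansion-consistent choice by relations that vary with the candidate set. Our two relations do not vary. Holliday et al.~\cite{HNPZ} prove that weak forms of expansion consistency and resoluteness conflict for anonymous and neutral rules. An agenda avoids that conflict, and our results describe what it makes possible. Dictatorship theorems involving expansion consistency appear in~\cite{KP,Seq} for a different model, in which individual choice functions are aggregated menu by menu.

Theorem~\ref{thm-pareto} parallels Brown's theorem on acyclic aggregation~\cite{Brown} and Sen's characterization of the Pareto extension rule~\cite{Sen70}. Both assume a social preference relation, and hence contraction consistency. As for distortion, the optimum over all deterministic rules is $3$~\cite{GHS}, and every member of the uncovered set achieves $5$~\cite{Ansh}. So neither a single winner nor expansion consistency is costly by itself. The order $\sqrt m$ also occurs in Kempe's analysis of Ranked Pairs and the Schulze rule~\cite{Kempe}, and our treatment of long paths of supermajorities follows that work.

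\subsection{Organization}
Section~\ref{sec-pre} fixes the model. Section~\ref{sec-main} proves the characterization. Section~\ref{sec-cons} derives its axiomatic and algorithmic consequences, and Section~\ref{sec-dist} treats distortion. Section~\ref{sec-con} lists open problems.

\section{Preliminaries}\label{sec-pre}
We fix $n\geq1$ and put $I=\{0,1,\dots,n\}$. We write $A+b$ for $A\cup\{b\}$ and $A-b$ for $A\setminus\{b\}$.

\subsection{Elections}
An \emph{election} is a finite nonempty set of candidates with a linear order $\succ_i$ for each $i\in I$. The order $\succ_0$ is the \emph{agenda}, where $a\succ_0b$ means that $a$ comes earlier. The other orders are the \emph{votes}. We denote an election by its candidate set, and regard each nonempty subset as an election with the restricted orders.

A \emph{type} is a vector in $\{+,-\}^I$. For distinct candidates $a$ and $b$, the type $t(a,b)$ has a $+$ in coordinate $i$ exactly when $a\succ_i b$. Thus $t(b,a)=-t(a,b)$. The \emph{supporters} of a type $\sigma$ are the voters $i\geq1$ with $\sigma_i=+$. A set of types is \emph{balanced} if both signs occur among its members in every coordinate.

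\begin{observation}\label{obs-merge}
\emph{(1)} Two elections that agree on their common candidates can be merged into one election containing both.
\emph{(2)} For $k\geq3$, types $\sigma^1,\dots,\sigma^k$ are the types of the consecutive pairs in a cyclic sequence of $k$ distinct candidates of some election if and only if they form a balanced set.
\end{observation}

For (1), interleave the two orders between consecutive common candidates. For (2), each coordinate orients the edges of a cycle, and the orientation extends to a linear order unless all edges point the same way.

\subsection{Sequential Voting Rules}
As in~\cite{Yang}, a \emph{sequential rule} $f$ maps every election to one of its candidates, the winner. We require that renaming the candidates, in the votes and the agenda simultaneously, renames the winner accordingly. The rule is \emph{expansion consistent} if $f(A)=f(B)=x$ implies $f(A\cup B)=x$ for all subsets $A,B$ of an election. It is \emph{anonymous} if permuting the votes never changes the winner. A candidate is \emph{Pareto optimal} if no candidate is ranked above it in all votes, and $f$ is \emph{Pareto efficient} if its winners are Pareto optimal.

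For a set $T$ of types, a \emph{$T$-arc} is a pair $(a,b)$ with $t(a,b)\in T$. It \emph{enters} $b$. The \emph{$T$-shortlist} of an election consists of the candidates that no $T$-arc enters.

\begin{definition}\label{def-two}
Let $T$ and $U$ be disjoint sets of types such that
\begin{enumerate}
\item[(i)] $T\cup U$ contains exactly one of $\sigma$ and $-\sigma$, for every type $\sigma$;
\item[(ii)] $T$ is not balanced; and
\item[(iii)] no three types of $U$ form a balanced set.
\end{enumerate}
The \emph{two-stage rule} given by $(T,U)$ elects the member $x$ of the $T$-shortlist with $t(x,y)\in U$ for all other members $y$.
\end{definition}

By (ii), the $T$-arcs form no cycle, so the shortlist is nonempty. By (i), a balanced subset of $T\cup U$ has at least three members. Hence, by (iii), the $U$-arcs form a tournament without $3$-cycles on the shortlist, and the winner is well defined.

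\begin{example}\label{ex}
The following are two-stage rules.
\begin{enumerate}
\item[(a)] For an integer $h\geq1$, let $T$ consist of the types with $\sigma_0=+$ and at most $n/(2h)$ nonsupporters. Let $U$ consist of those with $\sigma_0=-$ and more than $n/(2h)$ supporters. For $h=1$ and odd $n$, this is TSMR.
\item[(b)] Let $T$ consist of the two types with $n$ supporters, and $U$ of the types with $\sigma_0=+$ and between $1$ and $n-1$ supporters. This rule elects the first Pareto optimal candidate of the agenda. Using $\sigma_0=-$ in $U$ gives the last one.
\item[(c)] For $n\geq3$, let $T=\{\sigma:\sigma_1=\sigma_2=+\}$ and $U=\{\sigma:\sigma_1\neq\sigma_2,\ \sigma_3=+\}$. Voter~$3$ chooses among the candidates that are Pareto optimal for voters~$1$ and~$2$.
\end{enumerate}
\end{example}

\section{The Characterization}\label{sec-main}
Given a rule, a \emph{witness} for a type $\sigma$ is an election with winner $x$ and a candidate $u$ such that $t(u,x)=\sigma$.

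\begin{theorem}\label{thm-main}
A sequential rule is expansion consistent if and only if it is a two-stage rule. In that case, $T$ can be taken to be the set of all types without a witness.
\end{theorem}

One direction is immediate. Suppose that $x$ wins $A$ and $B$ under a two-stage rule. Then $x$ is shortlisted in $A\cup B$. Any other candidate $y$ shortlisted in $A\cup B$ is shortlisted in $A$ or in $B$, so $t(x,y)\in U$.

For the rest of the section, let $f$ be expansion consistent. We say that $a$ \emph{beats} $b$, write $a\to b$, and call $(a,b)$ an \emph{arc}, if $f(\{a,b\})=a$. This depends only on $t(a,b)$. Let $G$ be the set of types of arcs. It contains exactly one of $\sigma$ and $-\sigma$ for each $\sigma$. We use two facts throughout:
\begin{enumerate}
\item[(E1)] If $x$ wins $A$ and $x\to b$, then $x$ wins $A+b$.
\item[(E2)] If $x$ wins $A$ and $|A|\geq2$, then $x\to f(A-x)$.
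\end{enumerate}
The first is a case of expansion consistency. The second holds because otherwise $f(A-x)$ would win $A$ by~(E1).

We first read off the two stages from elections with three candidates. We then show that a smallest election deviating from them could be enlarged to an election with two winners.

\subsection{Three Candidates}
A \emph{triangle} is a balanced set of three types of $G$. For a triangle $\{\sigma,\rho,\tau\}$, let $\langle\sigma,\rho,\tau\rangle$ be the election on a cycle $u\to x\to c\to u$ whose arcs have the types $\sigma,\rho,\tau$ in this order. Up to renaming, a triangle gives two elections, one for each cyclic order. Let $Z$ be the set of types of $G$ that lie in no triangle.

\begin{lemma}\label{lem-three}
The set $G\setminus Z$ can be partitioned into a set $S$ of \emph{strong} types and a set $W$ of \emph{weak} types with the following properties. Every triangle contains types of both kinds. In every $3$-cycle, the winner is the unique candidate entered by a weak arc that is preceded by a strong arc.
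\end{lemma}

\begin{proof}
In a given $3$-cycle, call the type of the arc entering the winner weak, and the type of the preceding arc strong. Consider the following situation:
\begin{equation}\label{eq-sit}
\sigma\text{ is strong in }\langle\sigma,\rho,\tau\rangle\text{ and weak in }\langle\sigma,\rho',\tau'\rangle .
\end{equation}
Let the two cycles be $u\to x\to c\to u$ and $u\to x\to d\to u$. Their winners are $c$ and $x$, respectively. Call a type $\mu$ \emph{compatible} if for every $i$,
\[
(\mu_i\neq\rho_i\ \text{ or }\ \mu_i=\rho'_i)\qquad\text{and}\qquad(\mu_i\neq\tau'_i\ \text{ or }\ \mu_i=\tau_i).
\]
These conditions say that setting $t(c,d)=\mu$ makes every order transitive on $\{x,c,d\}$ and on $\{u,c,d\}$. A compatible type thus gives an election on $\{u,x,c,d\}$. It is won by $x$, since $x\to c$. If $\mu\in G$, it is also won by $c$. Hence no compatible type lies in $G$. Now $\rho'$ is compatible if $\tau=\tau'$, and $\tau$ is compatible if $\rho=\rho'$ or $\tau=\rho'$. Therefore \eqref{eq-sit} implies
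\begin{equation}\label{eq-neq}
\tau\neq\tau',\qquad\rho\neq\rho',\qquad\tau\neq\rho'.
\end{equation}

\emph{One triangle.} By \eqref{eq-neq}, no type is both strong and weak in the two elections of one triangle. Suppose that $\sigma$ is strong and $\rho$ is weak in $\langle\sigma,\rho,\tau\rangle$. The pair (strong, weak) in $\langle\sigma,\tau,\rho\rangle$ is then $(\sigma,\tau)$ or $(\tau,\rho)$. So each type of a triangle gets exactly one label within that triangle, and both labels occur. In either cyclic order, exactly one strong type is followed by a weak one, so the labels determine the winner. It remains to show that a label does not depend on the triangle.

\emph{Two common types.} Let triangles $\Delta$ and $\Delta'$ share distinct types $\sigma$ and $\lambda$, with $\sigma$ strong in $\Delta$ and weak in $\Delta'$. For any weak $\rho\in\Delta$ and any strong $\tau'\in\Delta'$, situation \eqref{eq-sit} holds, where $\tau$ and $\rho'$ are the remaining types. By \eqref{eq-neq}, $\lambda=\rho=\tau'$. So $\lambda$ is the only weak type of $\Delta$ and the only strong type of $\Delta'$. Exchanging $(\sigma,\Delta)$ with $(\lambda,\Delta')$ shows that $\sigma$ is the only weak type of $\Delta'$. Then the third type of $\Delta'$ has no label, a contradiction.

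\emph{The general case.} Assume \eqref{eq-sit}. Put $\mu_i=-\sigma_i$ if $\tau_i=\rho'_i=-\sigma_i$, and $\mu_i=\sigma_i$ otherwise. This type is compatible. Indeed, in the first case $\mu_i=\rho'_i=\tau_i$. If $\tau_i=\sigma_i$, then $\mu_i=\tau_i\neq\rho_i$. If $\rho'_i=\sigma_i$, then $\mu_i=\rho'_i\neq\tau'_i$. Hence $\nu=-\mu$ lies in $G$. Since $\nu_i=-\sigma_i$ whenever $\tau_i=\sigma_i$ or $\rho'_i=\sigma_i$, all of
\[
\{\sigma,\rho,\tau\},\quad\{\sigma,\tau,\nu\},\quad\{\sigma,\nu,\rho'\},\quad\{\sigma,\rho',\tau'\}
\]
are triangles. Consecutive ones share $\sigma$ and a second type, so $\sigma$ has the same label in all four. This contradicts \eqref{eq-sit}.
\end{proof}

\subsection{Cuts}
We need to add candidates with prescribed arcs, although $G$ is arbitrary. We obtain them from a pivotal voter argument (cf.~\cite{Barbera}).

A \emph{direction} is a pair $D=(i,\varepsilon)$ of a coordinate and a sign, and $-D=(i,-\varepsilon)$. We say that $a$ is \emph{above} $b$ in $D$, written $a>b$, if $t(a,b)_i=\varepsilon$. An arc $(a,b)$, and likewise its type, \emph{ascends} in $D$ if $b>a$. Every arc ascends in $D$ or in $-D$.

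Let $\alpha^{(i)}$ be the type $\alpha$ with coordinate $i$ reversed. The direction $D$ is \emph{pivotal} if some $\alpha\in G$ satisfies $\alpha_i=\varepsilon$ and $\alpha^{(i)}\notin G$. The type $\bar\alpha=-\alpha^{(i)}$ then has the same properties, and the roles of $\alpha$ and $\bar\alpha$ can be exchanged. To add a \emph{cut} $c$ for $D$ to an election, we insert $c$ at a position of our choice in $\succ_i$. In each other order $\succ_j$, we put $c$ first if $\alpha_j=+$ and last otherwise. Then
\[
t(c,b)=\alpha\ \text{ for all } b \text{ below } c,\qquad t(b,c)=\bar\alpha\ \text{ for all } b\text{ above }c .
\]
So $c$ beats exactly those existing candidates that are below it. The cut is \emph{safe} if $\bar\alpha\in W$, and \emph{sharp} if $\alpha\in S$.

\begin{lemma}\label{lem-cut}
\begin{enumerate}
\item[\emph{(1)}] If $a\to b\to c$, then $a>b>c$ in some pivotal direction.
\item[\emph{(2)}] A type of $G$ lies in $S\cup W$ if and only if it ascends in some pivotal direction.
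\item[\emph{(3)}] A pivotal direction admits safe cuts if a strong type ascends in it, and sharp cuts if a weak type does. If both do, it admits cuts that are safe and sharp.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Change $t(b,c)\in G$ into $t(b,a)\notin G$, one differing coordinate at a time. Some step, say in coordinate $i$, leaves $G$. The direction $(i,t(b,c)_i)$ is as required.

(2) and (3). If $\sigma\in G$ ascends in a pivotal direction, then $\{\sigma,\alpha,\bar\alpha\}$ is balanced and hence a triangle. So these three types lie in $S\cup W$, and one of $\alpha,\bar\alpha$ has the label opposite to that of $\sigma$. This gives (3) and one half of (2). Conversely, if $(u,x)$ lies on a cycle $u\to x\to c\to u$, apply (1) to $x\to c\to u$.
\end{proof}

\begin{lemma}\label{lem-helper}
Let a strong type ascend in a pivotal direction $D$. Let $x,b,c$ be candidates with $x\to b$ and $t(x,c)=t(b,c)=\bar\alpha\in W$. Then we can add a candidate $v$ with $x\to v$, $c\to v$, and $t(v,b)\in S$. In particular, $c$ wins $\{c,v,b\}$. If $-D$ is not pivotal, we can also achieve $t(c,v)=\alpha$.
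\end{lemma}

\begin{proof}
Let $D=(i,\varepsilon)$, and let $\sigma$ be the ascending strong type. Let $\beta$ be $t(x,b)$ with coordinate $i$ set to $\varepsilon$. Suppose first that $\beta\in G$. Put $v$ below all candidates in $D$. In each order $\succ_j$ with $j\neq i$, put $v$ next to $b$, on the side given by $\sigma_j$. Then $t(v,b)=\sigma$, $t(x,v)=\beta$, and $t(c,v)=\alpha$.

If $\beta\notin G$, then $b>x>c$ in $D$, and the type $t(x,b)$ shows that $-D$ is pivotal. The weak type $\bar\alpha$ ascends in $-D$. Let $v$ be a sharp cut for $-D$ placed between $x$ and $b$. In $-D$, the candidates $x$ and $c$ are above $v$, and $b$ is below it, as required.

In both cases, $c$ wins $\{c,v,b\}$ by Lemma~\ref{lem-three}.
\end{proof}

\subsection{Minimal Counterexamples}
In this subsection, $T$ is any set with $S\subseteq T\subseteq S\cup Z$. A $T$-shortlist contains no strong arc and hence no $3$-cycle. If it is nonempty, it therefore has a member that beats all other members, the \emph{$T$-leader}. An election is \emph{$T$-regular} if it has a $T$-leader and this candidate is its winner under $f$. Every election with at most three candidates is $T$-regular: either some candidate beats all others and wins by (E1), or Lemma~\ref{lem-three} applies.

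A \emph{$T$-path} is a path of $T$-arcs, possibly a single candidate. A \emph{$T$-chain} with \emph{head} $z_0$ is a sequence $(z_0,z_1,\dots,z_r)$ of distinct candidates such that $z_0\to z_1$, the sequence $z_1,\dots,z_r$ is a $T$-path, and no $T$-arc from a member enters $z_0$. The head of a $T$-chain is its $T$-leader. So a $T$-regular chain is won by its head.

\begin{lemma}\label{lem-min}
\begin{enumerate}
\item[\emph{(1)}] Suppose that the $T$-arcs of $A$ form no cycle, and let $y$ be the $T$-leader. Then every other candidate lies on a $T$-chain in $A$ with head $y$ in which $y$ beats exactly one member.
\item[\emph{(2)}] Suppose that $A$ is not $T$-regular but all its nonempty proper subsets are. Then $A=\{z_0,\dots,z_{k-1}\}$ with $k\geq4$, and $A$ has one of two forms.
\begin{itemize}
\item \emph{Cycle form:} the $T$-arcs are exactly the pairs $(z_q,z_{q+1})$, with indices modulo $k$.
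\item \emph{Chain form:} $(z_0,\dots,z_{k-1})$ is a $T$-chain, $z_q\to z_0$ for all $q\geq2$, and every $T$-arc is a pair $(z_q,z_{q+1})$.
\end{itemize}
In particular, at most one $T$-arc enters each candidate.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A candidate that beats $y$ is not shortlisted. It is therefore entered by a $T$-arc, which does not come from $y$. Follow such arcs backwards until a candidate beaten by $y$ is reached.

(2) A cycle of $T$-arcs has an empty shortlist, so it must contain all of $A$. A further $T$-arc would then create a shorter cycle. If there is no cycle, consider the chains from (1). If all were proper subsets, $y$ would win each of them and hence $A$. So one of them, $(z_0,\dots,z_{k-1})$, contains all of $A$. A backward $T$-arc would enter $z_0$ or create a cycle. A $T$-arc $(z_q,z_r)$ with $q\geq1$ and $r\geq q+2$ would make $A$ the union of the shorter chains $(z_0,\dots,z_{r-1})$ and $(z_0,\dots,z_q,z_r,\dots,z_{k-1})$, and again $y$ would win $A$.
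\end{proof}

The next lemma is the main step. It shows that strong arcs keep eliminating candidates as the election grows.

\begin{lemma}\label{lem-strong}
If all elections with fewer than $k$ candidates are $T$-regular, then no strong arc enters the winner of an election with at most $k$ candidates.
\end{lemma}

\begin{proof}
Let $A$ be a counterexample, with winner $x$ and strong arc $(u,x)$. Then $A$ is not $T$-regular, so $|A|=k\geq4$ and Lemma~\ref{lem-min}(2) applies. Call a $T$-chain \emph{short} if it has fewer than $k$ members. Short chains are won by their heads. By Lemma~\ref{lem-cut}(2), $x>u$ in some pivotal direction. We claim the following for every such direction.
\begin{quote}
$(\ast)$ The set $A\setminus\{u,x\}$ is not a single $T$-path starting below $x$. Nor can it be partitioned into two or more $T$-paths that all start at candidates beaten by $x$.
\end{quote}
Suppose otherwise, and add a safe cut $c$ directly below $x$. Then $(c,u,x)$ is a short chain. If one of the paths starts below $x$, prefixing it with $c$ gives a short chain. If it starts at some $b$ above $x$, then $x\to b$ and the path has at most $k-3$ members. We add $v$ as in Lemma~\ref{lem-helper}, and prefixing the path with $c,v$ gives a short chain. These chains cover the enlarged election, so $c$ wins it. But $x$ beats all added candidates, so $x$ wins it too. This proves $(\ast)$.

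\emph{Case 1: $A$ has chain form.} Let $y=z_0$, $x=z_p$, and $u=z_{p-1}$. If $p=1$, then $x\to z_2\to u$, and Lemma~\ref{lem-cut}(1) gives a pivotal direction with $x>z_2>u$. This contradicts $(\ast)$. So $p\geq2$, and $x\to y$.

The set $A\setminus\{u,x\}$ consists of the prefix $z_0,\dots,z_{p-2}$ and the possibly empty suffix $z_{p+1},\dots,z_{k-1}$. A nonempty suffix is a $T$-path starting at a candidate beaten by $x$. The same holds for the prefix, unless $p\geq3$ and $(y,z_1)$ is not a $T$-arc. In that event $x\to z_1$, since otherwise the cycle $x\to y\to z_1\to x$ would contain no $T$-arc and hence no strong arc. The prefix would then split into the paths $y$ and $z_1,\dots,z_{p-2}$, contrary to $(\ast)$. So the prefix is a single path, and by $(\ast)$ the suffix is empty. We have shown:
\begin{quote}
$(\ast\ast)$ In every counterexample of chain form, $x=z_{k-1}$ and $(z_0,z_1)$ is a $T$-arc.
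\end{quote}

Fix a pivotal direction with $x>u$. By $(\ast)$, $y>x$. The arc $(u,y)$ ascends and is not a $T$-arc, so it is weak. Add a safe and sharp cut $c$ directly below $x$, and let $Q$ be the $T$-chain $(y,c,u,x)$. The election $A+c$ is won by $x$, and the short chain $A-x$ is won by $y$. Hence $y$ does not win $Q$. So $Q$ is not short, which means that $k=4$.

Strong arcs enter $u$ and $x$ in $Q$. If one of these two won $Q$, then $Q$ would be a counterexample of chain form whose first arc $(y,c)$ is weak, contrary to $(\ast\ast)$. So $c$ wins $Q$.

Now start again from $\{y,u,x\}$. Add a sharp cut $d$ between $y$ and $x$. Then add the cut $c$ between $x$ and $u$ as before. Finally, apply Lemma~\ref{lem-helper} to the arc $(y,d)$ to add $v$ such that $y\to v$ and $c$ wins $\{c,v,d\}$. Since $c$ also wins $Q$, it wins $\{y,u,x,d,c,v\}$. But $y$ wins the short chains $(y,d,x)$ and $(y,d,u)$, and it beats $c$ and $v$. So $y$ wins the same election, a contradiction.

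\emph{Case 2: $A$ has cycle form.} Let $u=z_0$ and $x=z_1$. By $(\ast)$, $x$ beats none of $z_3,\dots,z_{k-1}$, and no pivotal direction has $x$ above both $u$ and $z_2$. By Lemma~\ref{lem-cut}(1), the latter implies $u\to z_2$. Fix a pivotal direction with $x>u$, so that $z_2>x>u$. The arcs $(u,z_2)$ and $(x,z_2)$ ascend. The first is not a $T$-arc and so is weak. The second is a $T$-arc and so is strong.

Add a candidate $x'$ next to $x$ in every order, with $t(x,x')=\alpha$. Then $x\to x'$, and $x'$ is directly below $x$. Add a safe and sharp cut $c$ between $x$ and $x'$, and let $A'=\{c,x',z_2,\dots,z_{k-1}\}$. The candidate $x$ wins the short chain $A-u$ and beats $c$ and $x'$, so it wins $A'+x$. By (E2), $f(A')\in\{c,x',z_2\}$.

The arcs $(c,x')$ and $(x',z_2)$ are strong. The election $A'$ has $k$ candidates and does not have cycle form, because no $T$-arc enters $c$. By Case~1, it is not a counterexample. Hence $c$ wins $A'$. Since $c$ also wins the short chain $(c,u,x)$, it wins $A+c+x'$. So does $x$, a contradiction.
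\end{proof}

\subsection{The Induction}
Elections with three candidates do not always reveal to which stage a type of $Z$ belongs. We therefore let the first stage shrink during the induction. Let $T_k$ be the set of types that have no witness with at most $k$ candidates. Then $T_2=G$, and $T_3=S\cup Z$ by Lemma~\ref{lem-three}. Moreover, $T_{k+1}\subseteq T_k$.

\begin{lemma}\label{lem-ind}
For every $k\geq3$, we have $S\subseteq T_k$, and all elections with at most $k$ candidates are $T_k$-regular.
\end{lemma}

\begin{proof}
We have seen this for $k=3$. Let $k\geq4$, and assume the statement for $k-1$. Lemma~\ref{lem-strong}, applied to $T_{k-1}$, gives $S\subseteq T_k$. Put $T=T_k$. Suppose that $B$ is a smallest election that is not $T$-regular, and that $\ell=|B|\leq k$. By the definition of $T$, no $T$-arc enters the winner of an election with at most $k$ candidates. So $B$ has chain form $(z_0,\dots,z_{\ell-1})$, and its winner is $x=z_1$. Put $y=z_0$ and $u=z_{\ell-1}$.

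\emph{Step 1: replacing the winner by a cut.} By Lemma~\ref{lem-cut}(1), $y>x>z_2$ in some pivotal direction $D$. The arc $(z_2,y)$ ascends and is not a $T$-arc, so it is weak. Add a sharp cut $d$ directly above $z_2$, and consider the $T$-chain $B'=(y,d,z_2,\dots,z_{\ell-1})$. Its winner is $y$ or $d$. If it were $y$, then both $y$ and $x$ would win $B'+x=B+d$ by (E1). So $d$ wins $B'$.

It follows that $\bar\alpha=t(y,d)$ is not in $T$. As $\bar\alpha$ lies in a triangle, it is weak, and $d$ is safe. Moreover, $z_3$ is above $d$. Otherwise $B'$ would be the union of the shorter chains $(y,d,z_2)$ and $(y,d,z_3,\dots,z_{\ell-1})$, both won by $y$. So the $T$-arc $(z_2,z_3)$ ascends in $D$ and is strong. Thus Lemma~\ref{lem-helper} can be used with $D$ and $d$.

\emph{Step 2: choosing witnesses.} Since $t(u,y)\notin T$, this type has a witness with at most $k$ candidates. Take a smallest one, $C$. Name its candidates so that it contains $u$ and $y$, is won by $y$, and has no other candidate in common with $B$. Let $R$ be the set of candidates of $C-u$ that beat $y$.

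If $R\neq\emptyset$, then $-D$ is not pivotal. Indeed, $y$ beats some member of $C$ by (E2), so $|C|\geq4$. Hence $t(u,y)\in T_3\setminus T\subseteq Z$. By Lemma~\ref{lem-cut}(2), this type ascends in no pivotal direction, so $D$ and $-D$ are not both pivotal.

Let $b\in R$, and suppose that $t(b,y)\in T_{k-1}$. Then $|C|=k$, and the minimality of $C$ gives $t(u,y)\in T_{k-1}$. So two $T_{k-1}$-arcs enter the winner of $C$. This contradicts Lemma~\ref{lem-min}(2) and the induction hypothesis. Hence $t(b,y)$ has a witness with fewer than $k$ candidates. By the induction hypothesis and Lemma~\ref{lem-min}(1), that witness contains an election $P_b\ni b$ which is won by $y$ and in which $y$ beats exactly one candidate, $w_b$. We give new names to the members of $P_b\setminus\{y,b\}$.

\emph{Step 3: an election with two winners.} Merge $B-x$, $C$, and all $P_b$ by Observation~\ref{obs-merge}(1). Add the cut $d$ directly above $z_2$, with the same $\alpha$ as in Step~1, so that the election contains $B'$. For every candidate $w$ above $d$ with $y\to w$ that is present at this point, use Lemma~\ref{lem-helper} to add $v_w$ such that $y\to v_w$, the arc $(v_w,w)$ is strong, and $d$ wins $\{d,v_w,w\}$. If $R\neq\emptyset$, we also arrange that $t(d,v_w)=\alpha$, which is strong. Let $Y$ be the resulting election.

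The candidate $y$ wins $C$, every $P_b$, and the chain $B'-u$, and it beats every $v_w$. So $y$ wins $Y$.

The candidate $d$ wins $B'$. For each $w\in C$ beaten by $y$, it wins $\{d,w\}$ or $\{d,v_w,w\}$. For $b\in R$, let $A_b$ consist of $P_b-y$, the cut $d$, and $v_{w_b}$ if this candidate exists. Then $|A_b|\leq k$, and $y$ wins $A_b+y$. By (E2), the winner of $A_b$ is $d$, $w_b$, or $v_{w_b}$. Each of the last two is entered by a strong arc in $A_b$, and $S\subseteq T$. So $d$ wins $A_b$. These sets, together with the triples $\{d,v_w,w\}$, cover $Y$. Hence $d$ wins $Y$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $T$ be the set of types without a witness, and let $U=G\setminus T$. There are finitely many types, so $T=T_k$ for all large $k$. By Lemma~\ref{lem-ind}, $S\subseteq T$ and every election is $T$-regular. Condition~(i) of Definition~\ref{def-two} holds since $T\cup U=G$. If $T$ were balanced, Observation~\ref{obs-merge}(2) would give an election with an empty shortlist, so (ii) holds. Every triangle contains a strong type, so (iii) holds. Regularity now says that $f$ is the two-stage rule given by $(T,U)$.
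\end{proof}

\subsection{Remarks}
Weak WARP states that if $\{x,y\}\subseteq A\subseteq B$ and $x$ wins both $\{x,y\}$ and $B$, then $y$ does not win $A$. Two-stage rules satisfy it, because $x$ stays shortlisted in $A$. So every expansion-consistent sequential rule satisfies weak WARP.

Strictness of the votes is needed for this conclusion. Allow voter~$1$ to express ties. Take her indifference class containing the first candidate of the agenda, and elect the member of that class that comes last in the agenda. This rule is expansion consistent. With classes $\{x,x'\}$ and $\{y,y'\}$ and the agenda $(x',y',x,y)$, the candidate $x$ wins $\{x,y\}$ and the whole election, while $y$ wins $\{x,y,y'\}$.

\section{Axiomatic and Algorithmic Consequences}\label{sec-cons}
We first combine expansion consistency with efficiency and anonymity.

\begin{theorem}\label{thm-pareto}
Let $f$ be an expansion-consistent, Pareto efficient sequential rule, and let $T$ be the set of types without a witness.
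\begin{enumerate}
\item[\emph{(1)}] Some voter supports every type of $T$.
\item[\emph{(2)}] The rule $f$ is anonymous if and only if it always elects the first, or always elects the last, Pareto optimal candidate of the agenda.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By efficiency, $T$ contains both types with $n$ supporters. They differ in coordinate $0$. Since $T$ is not balanced, it is constant in some voter's coordinate, and the constant is $+$.

(2) The two rules are clearly anonymous. Conversely, if $f$ is anonymous, then $T$ is invariant under permutations of the voters. By (1), it consists of the two types with $n$ supporters, so the shortlist is the set of Pareto optimal candidates.

For $1\leq s\leq n-1$, let $g(s)=1$ if the earlier of two candidates beats the later one when exactly $s$ voters prefer it, and let $g(s)=0$ otherwise. Suppose that $g(s)\neq g(s+1)$ for some $s\leq n-2$. Take the agenda $(a,b,c)$, with $s-1$ votes $a\,b\,c$, one vote $a\,c\,b$, one vote $b\,a\,c$, and $n-s-1$ votes $c\,b\,a$. The pairs $(a,b)$, $(b,c)$, and $(a,c)$ have $s$, $s$, and $s+1$ supporters. So all three candidates are shortlisted and form a cycle, which is impossible. Hence $g$ is constant, and the second stage follows the agenda or its reverse.
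\end{proof}

Thus, under the three axioms, even $n-1$ voters cannot overturn the agenda's default between two candidates.

Next we drop the invariance under renaming. A \emph{named rule} assigns a winner to every finite nonempty set of positive integers with $n$ votes on it, and may depend on these integers arbitrarily. We use the natural order as the agenda.

\begin{corollary}\label{cor-names}
For every expansion-consistent named rule $F$, there is a two-stage rule $f$ with the following property. For every $m$, there is an infinite set $X_m$ such that $F$ and $f$ agree on all elections with at most $m$ candidates from $X_m$.
\end{corollary}

\begin{proof}
Identify each $m$-element set with $\{1,\dots,m\}$ in increasing order, and color it by the resulting map from votes to winners. There are finitely many colors. Ramsey's theorem~\cite{Ramsey} gives infinite sets $X_1\supseteq X_2\supseteq\cdots$ such that all $m$-element subsets of $X_m$ have the same color. These colors define a sequential rule $f$. It is expansion consistent, since a violation with $m$ candidates could be copied into $X_m$. Apply Theorem~\ref{thm-main}.
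\end{proof}

We made no computability assumption on sequential rules. Nevertheless, Yang's greedy algorithm for constructive control by deleting candidates under TSMR~\cite{Yang} extends to all expansion-consistent ones.

\begin{corollary}
Fix $n$ and an expansion-consistent sequential rule. On $m$ candidates, the winner can be computed in time $O(m^2)$. A smallest set of candidates whose deletion makes a given candidate $p$ win can be computed in polynomial time.
\end{corollary}

\begin{proof}
The sets $T$ and $U$ are fixed finite tables, which gives the first claim. For the second, delete every $u$ with $t(u,p)\in T$. Then repeatedly delete a shortlisted candidate that beats $p$. Each deletion is unavoidable, because a shortlisted candidate remains shortlisted when others are removed. At the end, $p$ wins.
\end{proof}

\section{Bounds on Metric Distortion}\label{sec-dist}
A pseudometric $d$ on the voters and candidates is \emph{consistent} with an election if $a\succ_v b$ implies $d(v,a)\leq d(v,b)$ for every voter $v$. Let $\cost(a)=\sum_v d(v,a)$. The \emph{$m$-distortion} of a rule is the least factor by which the winner's cost is bounded in terms of the minimum cost, over all elections with at most $m$ candidates and all consistent $d$~\cite{Ansh}. In this section, $n\geq3$ and $m\geq2$.

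\subsection{The Lower Bound}
We use a form of Wilson's theorem~\cite{Wilson} and include its short proof.

\begin{lemma}\label{lem-wilson}
Let $J$ be finite and nonempty. Let $H\subseteq\{+,-\}^J$ contain exactly one of $\sigma$ and $-\sigma$ for each $\sigma$, and no balanced triple. Then $H=\{\sigma:\sigma_e=\eta\}$ for some $e\in J$ and some sign $\eta$.
\end{lemma}

\begin{proof}
Walking from a member of $H$ to its negative, we find $\alpha\in H$ with $\alpha^{(e)}\notin H$ for some $e$. Any $\sigma\in H$ with $\sigma_e\neq\alpha_e$ would form a balanced triple with $\alpha$ and $-\alpha^{(e)}$. So $H\subseteq\{\sigma:\sigma_e=\alpha_e\}$, and the two sets have the same size.
\end{proof}

\begin{theorem}\label{thm-lower}
Every expansion-consistent sequential rule, and every expansion-consistent named rule, has $m$-distortion at least $\min\{n-1,\sqrt m/2\}$. If $m\geq n^2$, the $m$-distortion is at least $n-1$.
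\end{theorem}

\begin{proof}
By Theorem~\ref{thm-main} and Corollary~\ref{cor-names}, it suffices to consider a two-stage rule $(T,U)$. Let $G=T\cup U$, and let $q$ be the least number of supporters of a type in $G$.

\emph{Two candidates.} Take an election on two candidates whose winner has $q$ supporters. On the real line, put the loser at $0$ and the winner at $2$. Put $q'=\max\{q,2\}$ voters, including the supporters, at $1$, and the others at $0$. The ratio of costs is $2n/q'-1$. If $q\leq2$, this equals $n-1$ and we are done. So let $q\geq3$. The distortion is then at least $n/q$.

\emph{Types in the first stage.} Since $T$ is not balanced, there are $a\in I$ and a sign $\varepsilon$ with $\sigma_a=\varepsilon$ for all $\sigma\in T$. Let $N'=\{1,\dots,n\}\setminus\{a\}$. We claim that for every nonempty $K\subseteq N'$ with $|K|\leq q-2$, some type of $T$ has no supporter in $K$.

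Suppose not. Let $M$ be the set of types that equal some sign $\eta$ on all of $K$ and equal $-\varepsilon\eta$ in coordinate $a$. Then $M\cap T=\emptyset$, so $G\cap M$ has no balanced triple. Regard $M$ as a cube in which $K+a$ is a single coordinate. By Lemma~\ref{lem-wilson}, one coordinate $e$ of this cube decides membership in $G\cap M$. If $e$ is the merged coordinate, some type of $G$ has all its supporters in $K+a$. Otherwise, taking $\eta=-$, some type of $G$ has all its supporters in $\{a,e\}$. In both cases it has fewer than $q$ supporters, a contradiction.

Partition $N'$ into $s$ nonempty blocks $K_1,\dots,K_s$ of size at most $q-2$, where $s\leq\lceil n/(q-2)\rceil\leq4n/q$. For each $j$, choose $\sigma^j\in T$ with no supporter in $K_j$.

\emph{A long path.} Let $L=\lfloor(m-1)/s\rfloor$. We show that the distortion is at least $\min\{n,L+1\}$, and may assume $L\geq1$. Take candidates $z_0,\dots,z_{sL}$, and prescribe $t(z_{r-1},z_r)=\sigma^j$ whenever $r\equiv j\pmod s$. For $v\in K_j$, put
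\[
d(v,z_r)=1+2\,\bigl|\{r' : r<r'\leq sL,\ r'\equiv j \!\!\pmod s\}\bigr|.
\]
If $a$ is a voter, put $d(a,z_r)=L$ for all $r$.

For $v\in K_j$, the distance changes along the path only at steps of type $\sigma^j$. There it decreases, as the prescribed preference requires. So each voter can rank by distance and break ties in accordance with the prescribed types, since an oriented path has no cycle. A suitable agenda exists for the same reason.

The distances of voters in $N'$ lie in $[1,2L+1]$, and for a fixed candidate they differ by at most $2$. It follows that $d(v,z)\leq d(v,z')+d(v',z')+d(v',z)$ for all voters $v,v'$, including $a$, and all candidates $z,z'$. Hence shortest paths extend $d$ to a metric.

A $T$-arc enters every candidate except $z_0$, so $z_0$ wins. If $a=0$, then $\cost(z_0)/\cost(z_{sL})=2L+1$. Otherwise this ratio is
\[
\frac{(n-1)(2L+1)+L}{n-1+L}=1+\frac{2L(n-1)}{n-1+L}\geq1+\min\{L,n-1\}.
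\]

Since $L+1\geq m/s$ and $n/q\geq s/4$, the distortion is at least $\max\{s/4,\min\{n,m/s\}\}$. This is at least $\min\{n,\sqrt m/2\}$. As $s\leq n$, it is at least $n$ when $m\geq n^2$.
\end{proof}

For TSMR with odd $n\geq5$, we have $q=(n+1)/2$ and $s\leq5$, so the proof gives the bound $\min\{n,m/5\}$. In large electorates, a supermajority version does better.

\subsection{Matching Upper Bounds}
\begin{theorem}\label{thm-upper}
The rule of Example~\ref{ex}(a) with $h=\lceil\sqrt m\rceil$ has $m$-distortion at most $8\lceil\sqrt m\rceil+1$. The rule of Example~\ref{ex}(c) has $m$-distortion at most $n$ for every $m$.
\end{theorem}

\begin{proof}
Let $w$ be the winner and $o$ another candidate, and put $d_v=d(v,o)$. If voter $v$ prefers $a$ to $b$, then
\begin{equation}\label{eq-step}
d(a,o)\leq d(v,a)+d_v\leq d(v,b)+d_v\leq d(b,o)+2d_v .
\end{equation}

Consider the first rule, and let $\delta=\cost(o)/n$. Every set of at least $\theta n$ voters, with $\theta>0$, contains one with $d_v\leq\delta/\theta$. Some $T$-path leads from a shortlisted candidate $z$ to $o$. Split it into at most $h$ segments of at most $h$ arcs each. In each segment, at least half of the voters support all arcs, and so prefer its first candidate to its last. By \eqref{eq-step}, $d(z,o)\leq4h\delta$. Either $w=z$, or more than $n/(2h)$ voters prefer $w$ to $z$. So $d(w,o)\leq8h\delta$, and $\cost(w)\leq\cost(o)+n\,d(w,o)\leq(8h+1)\cost(o)$.

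Consider the second rule. Some shortlisted $z$ equals $o$ or is preferred to $o$ by both voters $1$ and $2$. If $z=w$, then \eqref{eq-step} gives $d(w,o)\leq2\min\{d_1,d_2\}$. Otherwise, voter~$3$ and one of the first two voters, say voter~$1$, prefer $w$ to $z$. Then $d(w,o)\leq2d_1$, and also $d(w,o)\leq d(z,o)+2d_3\leq2d_2+2d_3$. In both cases, $d(w,o)\leq d_1+d_2+d_3\leq\cost(o)$, and some voter prefers $w$ to $o$. Hence $\cost(w)\leq\cost(o)+(n-1)\,d(w,o)\leq n\cost(o)$.
\end{proof}

\section{Conclusion}\label{sec-con}
For sequential rules on strict votes, expansion consistency alone forces the two-stage form of TSMR. It also has a high price. Together with anonymity and Pareto efficiency, it lets the voters override the agenda only unanimously. By itself, it rules out bounded metric distortion as the numbers of voters and candidates grow.

Several questions remain. Our proof adds new candidates freely, so it does not classify the rules on a fixed finite pool. Votes with ties admit further rules, and it would be interesting to describe them. One may also ask what becomes possible when a bounded number of winners is allowed. Finally, Yang~\cite{Yang} asked whether TSMR can be run in a linear number of simple rounds. We have not addressed that question, but Theorem~\ref{thm-main} reduces its analogue for all expansion-consistent sequential rules to a question about the pairs $(T,U)$.

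\begin{thebibliography}{99}\itemsep=-1pt

\bibitem{Ansh}
E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron.
Approximating optimal social choice under metric preferences.
{\em Artif. Intell.}, 264:27--51, 2018.

\bibitem{Arrow}
K.~J. Arrow.
{\em Social Choice and Individual Values}. Wiley, 2nd edition, 1963.

\bibitem{Barbera}
S.~Barber\`a.
Pivotal voters: A new proof of Arrow's theorem.
{\em Econ. Lett.}, 6(1):13--16, 1980.

\bibitem{BD}
F.~Brandt and C.~Dong.
On locally rationalizable social choice functions.
arXiv:2204.05062, 2022.

\bibitem{Brown}
D.~J. Brown.
Aggregation of preferences.
{\em Q. J. Econ.}, 89(3):456--469, 1975.

\bibitem{GHS}
V.~Gkatzelis, D.~Halpern, and N.~Shah.
Resolving the optimal metric distortion conjecture.
In {\em FOCS}, 2020.

\bibitem{HNPZ}
W.~H. Holliday, C.~Norman, E.~Pacuit, and S.~Zahedian.
Impossibility theorems involving weakenings of expansion consistency and resoluteness in voting.
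arXiv:2208.06907, 2022.

\bibitem{HS}
S.~Horan and Y.~Sprumont.
Two-stage majoritarian choice.
{\em Theoretical Economics}, 17(2):521--537, 2022.

\bibitem{Kempe}
D.~Kempe.
An analysis framework for metric voting based on LP duality.
In {\em AAAI}, 2020.

\bibitem{KP}
C.~Kretz and C.~Puppe.
Arrovian independence and the aggregation of choice functions.
KIT Working Paper Series in Economics, No.~173, 2025.

\bibitem{MM}
P.~Manzini and M.~Mariotti.
Sequentially rationalizable choice.
{\em Am. Econ. Rev.}, 97(5):1824--1839, 2007.

\bibitem{Moulin}
H.~Moulin.
Choosing from a tournament.
{\em Soc. Choice Welfare}, 3(4):271--291, 1986.

\bibitem{Ramsey}
F.~P. Ramsey.
On a problem of formal logic.
{\em Proc. London Math. Soc.}, 30:264--286, 1930.

\bibitem{Sen70}
A.~K. Sen.
{\em Collective Choice and Social Welfare}. Holden-Day, 1970.

\bibitem{Sen71}
A.~K. Sen.
Choice functions and revealed preference.
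{\em Rev. Econ. Stud.}, 38(3):307--317, 1971.

\bibitem{Sen77}
A.~K. Sen.
Social choice theory: A re-examination.
{\em Econometrica}, 45(1):53--89, 1977.

\bibitem{Tyson}
C.~J. Tyson.
Cognitive constraints, contraction consistency, and the satisficing criterion.
{\em J. Econ. Theory}, 138(1):51--70, 2008.

\bibitem{Wilson}
R.~Wilson.
Social choice theory without the Pareto principle.
{\em J. Econ. Theory}, 5(3):478--486, 1972.

\bibitem{Yang}
Y.~Yang.
On the complexity of the two-stage majoritarian rule.
arXiv:2301.04009. Preliminary version in {\em AAMAS}, pages 2022--2030, 2023.

\bibitem{Seq}
Aggregation of sequentially rationalizable choice.
Preprint, arXiv:2612.20855, 2026.

\end{thebibliography}
\end{document}
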